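\documentclass{siamart}
\usepackage{amssymb}

\newsiamthm{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}

\title{Graph Minors and the Coercivity of Physical Learning in Linear Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Graph Minors and Coercivity of Physical Learning}{}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium Propagation (EP), Coupled Learning (CL), and Adjoint Coupled Learning (AL) converge exponentially near a solution at which a linear circuit is coercive. We show that, with many training examples, the size of the coercivity constant is controlled by the minors of the wiring graph. Suppose a circuit has $n$ input and output nodes and its minors have at most $\rho$ edges per vertex. Then the $j$th singular value of the derivative of its input--output matrix with respect to the log-conductances is at most $n^2\exp(-j/(C\rho^2n\log^5n))$. This holds for any number of hidden nodes, any positive conductances, and any placement of the terminals. With $m$ inputs, $m$ outputs, and $p$ examples, the local rates of the three rules at a coercive solution (small nudge, continuous time) are therefore at most $\exp(-p/(C\rho^2\log^5m))$, up to a prefactor polynomial in the size, the data, and the conductances and their inverses. We also prove a limit on fitting random targets that applies to every training rule. Conversely, a connected graph with a $K_{m,m}$ minor admits terminals and conductances with inverse-polynomial coercivity for $m-1$ orthonormal, mean-zero examples. As a result, the largest order of an input--output matrix that a connected graph can tune fully, with inverse-polynomial sensitivity, is polynomially tied to the order of its largest clique minor.
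\end{abstract}

\section{Introduction}

In physical learning, each element of a network adjusts itself from locally measured signals, and the relaxation of the network carries information between the elements. The standard rules are Equilibrium Propagation (EP) \cite{SB} and Coupled Learning (CL) \cite{Stern}. Small resistor networks have been trained this way in the laboratory \cite{Dillavou}, and the hope is to do the same at large scale \cite{Kendall}. One then has to choose a wiring. A flat lattice is easy to build and can carry as many trainable edges as desired. It is natural to expect that enough edges will make up for the simple geometry.

The convergence theory has so far left this expectation untested. Without hidden nodes, contrastive learning is a convex problem \cite{Huijzer,vanWaarde}. Crossbar arrays realize every input--output map of a linear circuit, and EP and CL converge exponentially on them \cite{MKM}. For circuits with hidden nodes, McGinnis, Li, and Mori \cite{MLM} introduced Adjoint Coupled Learning (AL) and proved that all three rules converge exponentially near a solution satisfying a rank condition, which they call \emph{coercivity}. They treat one training example. They found a kite circuit on which the condition fails, and showed by Sard's theorem that it holds on the solution manifold for almost every target. Their motivating question is which structural features of a network can prevent it from learning. The exact rank of the derivative of the response is studied further in \cite{NV}. A rank condition, however, gives no information on how the rate of learning scales with the task.

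In this paper, we show that this scaling is controlled by the minors of the wiring graph. Let $A(k)$ be the input--output matrix of a linear circuit with $n$ terminals (input and output nodes), and let $J(k)$ be its derivative with respect to the log-conductances. Let $\rho\ge1$ bound the number of edges per vertex in every minor of the graph; for a planar graph one may take $\rho=3$. Our main result (Theorem~\ref{thm:main}) is the bound
\begin{equation}\label{eq:main}
\sigma_j(J(k))\le n^2\exp\Big(-\frac{j}{C\rho^2\,n\log^5n}\Big),\qquad j\ge1,
\end{equation}
on the singular values of $J(k)$, with $C$ an absolute constant. The number of hidden nodes, the conductances, and the positions of the terminals do not appear. The matrix $A$ can have order $n^2$ entries, but a circuit that excludes a fixed minor has only $n\,\mathrm{polylog}(n)$ directions of inverse-polynomial sensitivity.

With $m$ inputs, $m$ outputs, and $p$ examples, \eqref{eq:main} makes the coercivity constant and the local rates of EP, CL, and AL exponentially small in $p/(\rho^2\log^5m)$, up to an explicit prefactor (Theorem~\ref{thm:rates}). Changing the rule does not help. If $p\gg\rho^2\log^7m$ and the targets receive a Gaussian perturbation of inverse-polynomial size, then with high probability no circuit with this $\rho$ fits more than a vanishing fraction of the perturbation (Theorem~\ref{thm:random}).

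There is a converse. Every connected graph with a $K_{m,m}$ minor admits terminals and conductances at which $A$ has inverse-polynomial sensitivity in all admissible directions (Theorem~\ref{thm:converse}). If $K_h$ is the largest clique minor of the graph, the largest $m$ for which this is possible lies between $\lfloor h/2\rfloor$ and $O(h^2\log^7h)$ (Corollary~\ref{cor:hadwiger}). We do not determine the correct power of $h$. Two other features of the bound are sharp up to logarithms. One is the exponent $j/n$ (Proposition~\ref{prop:sharp}). The other concerns circuits drawn in the plane with $g$ wire crossings: at polynomial size and conductance range, they have at most $(n+g)\,\mathrm{polylog}(n)$ such directions (Theorem~\ref{thm:crossings}).

The closest mathematical results come from other subjects. Mandache \cite{Mandache} proved exponential instability of the continuum Calder\'on problem by counting approximate responses, and we use his idea to pass from metric entropy to singular values. See \cite{KRS,SJ} for later developments and \cite{Borcea} for network methods. Hierarchical low-rank approximations of elliptic Green's functions were constructed in \cite{BH}. Their ranks depend on the contrast of the coefficients, a dependence that is removed in \cite{Bebendorf} by measuring the error in a coefficient-dependent norm. These constructions use the geometry of a Euclidean domain. For general graphs, one can reduce to a minor whose size depends only on the number of terminals and the accuracy $\varepsilon$ \cite{LS}, but the dependence on $1/\varepsilon$ is polynomial, which is too weak for \eqref{eq:main}.

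The new ingredient is an inequality that holds in every weighted graph (Lemma~\ref{lem:crossing}). It says that two independent families of disjoint spanning-forest branches are exponentially unlikely to cross many times. By Fomin's identity \cite{Fomin}, large subdeterminants of $A$ then supply random paths that seldom meet. We turn such paths into a dense graph minor by adapting the flow method of Biswal, Lee, and Rao \cite{BLR}, combined with the duality and ball-growing arguments of Leighton and Rao \cite{LR}.

Section~\ref{sec:primer} describes the phenomenon on an example, and Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:crossing} proves the crossing inequality. Section~\ref{sec:separation} uses it to cover $A$ by blocks of low numerical rank. Section~\ref{sec:coercivity} derives the coercivity estimates, and Section~\ref{sec:converse} proves the converse and sharpness results. Section~\ref{sec:dynamics} gives the consequences for training.

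\section{A Primer: One Layer or Two}
\label{sec:primer}

Suppose we want a circuit with $m$ inputs and $m$ outputs. Each output voltage is a weighted average of the input voltages, so the input--output matrix has $m(m-1)$ free entries. A \emph{crossbar} has one resistor for each input--output pair and tunes all of these entries directly.

Now try a single-layer square lattice with $m^{10}$ trainable edges, placing the terminals wherever we like. It has far more parameters than the crossbar. Yet \eqref{eq:main} says that, at every choice of conductances, only $O(m\log^6m)$ combinations of the entries respond to the parameters with sensitivity $m^{-100}$ or more.

Finally, try an $m\times m\times2$ lattice. Make the rows of the lower layer and the columns of the upper layer highly conductive, and make the other horizontal edges very weak. The rows and columns act as wires, and the $m^2$ vertical edges form a crossbar. This lattice has $O(m^2)$ edges and tunes every entry.

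The difference comes from what happens where two signal routes meet. Voltages are hitting probabilities of a random walk, and a walk at a junction has no memory of the route by which it arrived. Routes that meet therefore tend to mix. To carry many independent signals, a circuit needs routes that pass one another without meeting, and dense minors measure the room available for this.

\section{Mathematical Set-Up}
\label{sec:setup}

Throughout, $C$ denotes an absolute constant that may change from line to line, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. Spaces of matrices carry the Frobenius norm $\|\cdot\|_F$. Singular values are listed in decreasing order and continued by zeros.

\paragraph{Circuit Set-up}
A \emph{circuit} is a finite simple graph $\cG=(\mathcal V,\mathcal E)$ with $M$ edges, conductances $k\in(0,\infty)^M$, and disjoint nonempty sets $\cI,\cO\subset\mathcal V$ of $I$ input nodes and $O$ output nodes. We assume that every node is joined to an input by a path, and that the number of terminals $n:=I+O$ is at least $3$. Let $d_e$ be the incidence vector of the edge $e$ with its input coordinates deleted. The grounded Laplacian
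\[
L(k):=\sum_{e\in\mathcal E}k_ed_ed_e^\top
\]
is positive definite. When the inputs are held at voltages $v$, the free state is the harmonic extension of $v$, and its values on $\cO$ are $A(k)v$. This defines the \emph{input--output matrix} $A(k)\in\R^{O\times I}$. It is nonnegative with row sums $1$. Writing $ke^\xi$ for the vector with entries $k_e\exp(\xi_e)$, we define the \emph{sensitivity}
\[
J(k):=\nabla_\xi A(ke^\xi)\big|_{\xi=0}\;:\;\R^M\to\R^{O\times I}.
\]
It is unchanged when all conductances are multiplied by a common factor.

\paragraph{Learning Dynamics}
The columns of $V\in\R^{I\times p}$ and $W\in\R^{O\times p}$ are the inputs and targets of $p$ training examples. The residual is $r(k):=A(k)V-W$. Let $D(k)$ be the inverse of the $\cO\times\cO$ block of $L(k)^{-1}$. It is a Schur complement of $L(k)$, so it is positive definite and $\|D\|\le2\sum_ek_e$. Summing the small-nudge, continuous-time rules of \cite{MLM} over the examples gives
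\begin{equation}\label{eq:rules}
\text{EP: }\dot k=-(\nabla r)^\top r,\qquad
\text{CL: }\dot k=-(\nabla r)^\top Dr,\qquad
\text{AL: }\dot k=-\tfrac12\nabla\|Dr\|_F^2,
\end{equation}
where $\nabla=\nabla_k$. The \emph{coercivity constant} is
\[
c(k):=\min_{\|\tilde r\|_F=1}\|(\nabla r)^\top\tilde r\|^2=\sigma_{pO}(\nabla r)^2.
\]
For $p=1$, the condition $c(k)>0$ is the coercivity condition of \cite{MLM}. By the chain rule,
\begin{equation}\label{eq:chain}
(\nabla r)\zeta=\big(J(k)\operatorname{diag}(k)^{-1}\zeta\big)V,
\qquad\text{so}\qquad
c(k)\le\frac{\|V\|^2}{k_{\min}^2}\,\sigma_{pO}(J(k))^2.
\end{equation}

\paragraph{Minor Density}
A simple graph $\mathcal H$ is a \emph{minor} of $\cG$ if its vertices can be represented by disjoint connected sets of nodes of $\cG$, with an edge of $\cG$ between any two sets that represent adjacent vertices. For $\rho\ge1$, we say that $\cG$ has \emph{minor density at most $\rho$} if every minor with $t$ vertices has at most $\rho t$ edges. Planar graphs have minor density at most $3$. By the theorem of Kostochka and Thomason \cite{Kostochka,Thomason}, graphs with no $K_h$ minor have minor density at most $Ch\sqrt{\log h}$.

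\paragraph{Random Walks and Forests}
The \emph{random walk} leaves a node along an edge chosen with probability proportional to its conductance, and stops on reaching $\cI$. Thus $A_{oi}$ is the probability that the walk from $o$ stops at $i$. The loop erasure $\mathrm{LE}(\omega)$ of a walk $\omega$ is obtained by erasing loops in the order in which they appear. It is a subsequence of $\omega$ with the same endpoints. Two walks \emph{meet} if they share a node, endpoints included, and are \emph{disjoint} otherwise.

The \emph{random forest} $F$ is chosen among the spanning forests with exactly one input in each tree, with probability proportional to $\prod_{e\in F}k_e$. The \emph{branch} $\gamma_u$ is the path in $F$ from $u$ to $\cI$. We use three known facts.
\begin{enumerate}
\item[(F1)] \emph{Matrix-tree theorem} (see \cite[Chapter 4]{LP}). The normalizing constant is $\det L(k)$. In particular, $\PP(e\in F)=k_e\,d_e^\top L^{-1}d_e$.
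\item[(F2)] \emph{Wilson's algorithm} \cite{Wilson}. Start from $\cI$ and take the other nodes in any fixed order. From each, run an independent random walk until it reaches the part already built, and add its loop erasure. The result has the law of $F$. In particular, $A_{oi}=\PP(\gamma_o\text{ ends at }i)$.
\item[(F3)] \emph{Fomin's identity} \cite[Theorem 6.1]{Fomin}. Let $X=\{o_1,\dots,o_\ell\}\subset\cO$ and $Y=\{i_1,\dots,i_\ell\}\subset\cI$, and let $\omega_a$ be independent random walks from $o_a$. Then $\det A_{XY}$ is the sum over permutations $\pi$ of $\operatorname{sgn}(\pi)$ times the probability that every $\omega_a$ stops at $i_{\pi(a)}$ and is disjoint from $\mathrm{LE}(\omega_1),\dots,\mathrm{LE}(\omega_{a-1})$.
\end{enumerate}
Let $\mathcal L(X,Y)$ be the event that the branches from $X$ are pairwise disjoint and end in $Y$. Dropping the signs in (F3) and applying (F2) gives
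\begin{equation}\label{eq:fomin}
|\det A_{XY}|\le\PP(\mathcal L(X,Y)).
\end{equation}

\section{Crossing Estimates}
\label{sec:crossing}

This section makes no assumption on the graph. Consider two families of disjoint branches, and a node where a branch of the first family meets a branch of the second. To keep its own family disjoint, the first branch would like to reach the rest of the second family before the rest of the first. The second branch would like the opposite. Both are generated by the same random walk, so one of these outcomes has probability at most $1/2$. The next lemma shows that this cost accumulates over the crossings.

\begin{lemma}[Crossing Inequality]\label{lem:crossing}
Let $X,X'\subset\cO$ have $\ell$ elements each. Let $F,F'$ be independent random forests, with branches $\gamma_u$ and $\gamma'_{u'}$. Let $\mathcal D$ be the event that each of the two families $(\gamma_u)_{u\in X}$ and $(\gamma'_{u'})_{u'\in X'}$ consists of pairwise disjoint paths. Let $\chi$ be the number of pairs $(u,u')\in X\times X'$ for which $\gamma_u$ meets $\gamma'_{u'}$. Then
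\[
\EE\Big[\mathbf 1_{\mathcal D}\,(3/2)^{(\chi-2\ell)/16}\Big]\le4^\ell.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the cost of avoiding fixed branches.}
Fix $S\subset X$ and $S'\subset X'$, and define the sets of nodes $R:=\bigcup_{u\in S}\gamma_u$ and $R':=\bigcup_{u'\in S'}\gamma'_{u'}$. Given these sets, let $\tau,\tau'\in[0,\infty]$ be the first times at which a new random walk is in $R$ and in $R'$. With $\PP_z$ the law of the walk from $z$, put
\[
\mathcal Z:=\{z:\PP_z(\tau'<\tau)\le\tfrac12\},\qquad
\mathcal Z':=\{z:\PP_z(\tau<\tau')\le\tfrac12\}.
\]
The two events are disjoint, so $\mathcal Z\cup\mathcal Z'=\mathcal V$.

For a walk $\omega$, let $N(\omega)$ be the largest $q\ge0$ for which there are times $s_1<t_1<\dots<s_q<t_q$ with $\omega(s_j)\in\mathcal Z$ and $\omega(t_j)\in R'$ for all $j$. Define $N'(\omega)$ in the same way using $\mathcal Z'$ and $R$. Choosing each time as early as possible attains the maximum and gives stopping times. From $\omega(s_j)\in\mathcal Z$, a random walk reaches $R'$ without first visiting $R$ with probability at most $1/2$. By the strong Markov property, a random walk from any node satisfies
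\[
\PP\big(\omega\text{ avoids }R,\ N(\omega)\ge q\big)\le2^{-q}.
\]
Therefore
\begin{equation}\label{eq:onewalk}
\EE\big[\mathbf 1_{\{\omega\text{ avoids }R\}}(3/2)^{N(\omega)}\big]
\le1+\sum_{q\ge1}\big((3/2)^q-(3/2)^{q-1}\big)2^{-q}=2.
\end{equation}
The same holds with $R'$ and $N'$ in place of $R$ and $N$.

Generate $F$ by (F2), taking $S$ first and $X\setminus S$ next, and generate $F'$ likewise. We may let each walk continue to $\cI$ and use only the required initial part. Given $R$ and $R'$, the walks $\omega_u$ for $u\in X\setminus S$ and $\omega'_{u'}$ for $u'\in X'\setminus S'$ are independent random walks. On $\mathcal D$, the walk $\omega_u$ avoids $R$ and $\gamma_u=\mathrm{LE}(\omega_u)$, so $N(\gamma_u)\le N(\omega_u)$. The same applies in $F'$. Setting
\[
T_{S,S'}:=\sum_{u\in X\setminus S}N(\gamma_u)+\sum_{u'\in X'\setminus S'}N'(\gamma'_{u'}),
\]
which is a function of $(F,F')$, we obtain from \eqref{eq:onewalk} that
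\begin{equation}\label{eq:fixedS}
\EE\big[\mathbf 1_{\mathcal D}\,(3/2)^{T_{S,S'}}\big]\le4^\ell.
\end{equation}

\emph{Step 2: averaging over $S$ and $S'$.}
Fix $(F,F')\in\mathcal D$. For each pair $(u,u')$ counted by $\chi$, place a \emph{mark} at one common node of $\gamma_u$ and $\gamma'_{u'}$. The marks belonging to a given branch lie at distinct nodes, because the other family is disjoint. They are therefore ordered along the branch. At least $\chi-2\ell$ marks are last on neither of their two branches. For such a mark $(u,u')$, let $(u,w')$ be the next mark on $\gamma_u$ and $(w,u')$ the next mark on $\gamma'_{u'}$. Call the mark \emph{good} if
\[
u\notin S,\qquad w\in S,\qquad u'\notin S',\qquad w'\in S'.
\]
This holds for exactly a fraction $1/16$ of all choices of $(S,S')$.

On $\gamma_u$, a good mark is followed by a mark that lies in $R'$ and is not good. Hence $N(\gamma_u)$ is at least the number of good marks of $\gamma_u$ located in $\mathcal Z$. Likewise, $N'(\gamma'_{u'})$ is at least the number of good marks of $\gamma'_{u'}$ located in $\mathcal Z'$. Since $\mathcal Z\cup\mathcal Z'=\mathcal V$, the sum $T_{S,S'}$ is at least the number of good marks. Its average over $(S,S')$ is thus at least $(\chi-2\ell)/16$. Averaging \eqref{eq:fixedS} over $(S,S')$ and using Jensen's inequality proves the lemma.
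\end{proof}

\paragraph{Linked Pairs}
Fix an integer $\ell\ge1$ and a real number $b\ge1$. We call $(X,Y)$ a \emph{linked pair} if
\[
X\subset\cO,\qquad Y\subset\cI,\qquad |X|=|Y|=\ell,\qquad|\det A_{XY}|\ge e^{-b\ell}.
\]
For such a pair, condition $F$ on $\mathcal L(X,Y)$ and take the branch from a uniformly chosen node of $X$. This is a random path from $X$ to $Y$, and we denote its law by $\mu_{X,Y}$.

\begin{corollary}\label{cor:meet}
Let $\mu$ be a convex combination of the laws $\mu_{X,Y}$ of linked pairs. Then two independent paths with law $\mu$ meet with probability at most $140\,b/\ell$.
\end{corollary}

\begin{proof}
By bilinearity it suffices to take one path from $\mu_{X,Y}$ and the other from $\mu_{X',Y'}$. The event that $F\in\mathcal L(X,Y)$ and $F'\in\mathcal L(X',Y')$ is contained in $\mathcal D$. By \eqref{eq:fomin}, it has probability at least $e^{-2b\ell}$. By Lemma~\ref{lem:crossing} and Jensen's inequality, the conditional mean of $\chi$ on this event is at most
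\[
2\ell+\frac{16(2b+\log4)}{\log(3/2)}\,\ell\le140\,b\ell.
\]
The probability of meeting is this mean divided by $\ell^2$.
\end{proof}

\section{Separation and Low Rank}
\label{sec:separation}

In this section $\cG$ has minor density at most $\rho$. We show that any set of terminals can be split into two parts and a small buffer, with no linked pair running between the parts. Otherwise the paths of Corollary~\ref{cor:meet} could be assembled into a minor that is too dense.

\paragraph{From Paths to Minors}
Let $U$ be a set of $m\ge2$ nodes. A \emph{fan} consists of a center $z\in\mathcal V$, a set $B\subset U$ with $|B|\ge2m/3$, and a walk $\pi_u$ in $\cG$ from $z$ to each $u\in B$. We call $\pi_u$ a \emph{leg}, and set $\pi_u=\emptyset$ for $u\notin B$. Legs may pass through inputs. The following lemma is a variant of the intersection bound for flows in \cite[Section 3]{BLR}.

\begin{lemma}\label{lem:fan}
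For any random fan $(\pi_u)$ and an independent copy $(\pi'_u)$,
\[
\beta:=\frac1{m^2}\sum_{u,u'\in U}\PP(\pi_u\text{ meets }\pi'_{u'})>\frac1{(36\rho)^2}.
\]
\end{lemma}

\begin{proof}
Let $t:=\lfloor4\rho\rfloor+2\le6\rho$. If the lemma fails, then $\beta\le1/(36t^2)$. Take $t$ independent fans, with centers $z_a$ and sets $B_a$. Given the fans, choose independently for each pair $\{a,a'\}$ a uniform node $u_{aa'}=u_{a'a}$ of $B_a\cap B_{a'}$. This set has at least $m/3$ elements. Let $\pi_{aa'}$ be the leg of fan $a$ to $u_{aa'}$.

Call two of these legs \emph{unrelated} if they belong to different fans and to different pairs. Given the fans, the ends of two unrelated legs are independent, and each takes any given value with probability at most $3/m$. Two unrelated legs therefore meet with probability at most $9\beta$. Call $\{a,a'\}$ \emph{clean} if neither $\pi_{aa'}$ nor $\pi_{a'a}$ meets a leg unrelated to it. A pair fails to be clean with probability at most $18t^2\beta\le1/2$. So there is an outcome with at least $t(t-1)/4>\rho t$ clean pairs. Let $\mathcal H$ be the graph of clean pairs, with isolated vertices removed.

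Let $\{a,a'\}$ be clean with $a<a'$. The center $z_a$ is not on $\pi_{a'a}$, since it lies on the unrelated leg $\pi_{aa''}$ for any third index $a''$. The legs $\pi_{aa'}$ and $\pi_{a'a}$ have a common end. Shorten $\pi_{aa'}$ so that it stops just before its first visit to $\pi_{a'a}$, and leave $\pi_{a'a}$ unchanged.

Now represent each vertex $a$ of $\mathcal H$ by the union of the legs $\pi_{aa'}$ over its neighbors $a'$. This set is connected through $z_a$. Different sets are disjoint, by cleanness and the shortening. The sets of a clean pair are joined by the edge at which the leg was cut. Thus $\mathcal H$ is a minor with at most $t$ vertices and more than $\rho t$ edges, a contradiction.
\end{proof}

\begin{proposition}[Separation]\label{prop:sep}
Let $0<\eta\le1$, put $\lambda:=2\eta^{-1}\log n$, and suppose $\ell\ge10^6\rho^2\lambda^2b$. Then every set $U$ of $m\ge2$ terminals has a partition $U=U_1\cup S\cup U_2$ with
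\[
|U_1|,|U_2|\le2m/3,\qquad|S|\le\eta m,
\]
such that no linked pair $(X,Y)$ has $X$ inside one of $U_1,U_2$ and $Y$ inside the other.
\end{proposition}

\begin{proof}
If no linked pair lies in $U$, split $U$ as evenly as possible and take $S=\emptyset$. Otherwise, let $\mathcal M$ be the convex hull of the laws $\mu_{X,Y}$ of the linked pairs in $U$. Call the edges of the complete graph on $U$ \emph{hops}. For $\mu\in\mathcal M$ and a hop $s$, let $\bar\mu(s)$ be the probability that a path with law $\mu$ has the endpoints $s$.

A \emph{plan} consists of a center $z\in U$, a set $B\subset U$ with $|B|\ge2m/3$, and a simple path of hops from $z$ to each $u\in B$. Its \emph{load} on $s$ is the number of these paths that use $s$, divided by $m$. Let $\mathcal F$ be the convex hull of the load vectors of the finitely many plans.

\emph{Step 1: there are no $f\in\mathcal F$ and $\mu\in\mathcal M$ with $f\le\lambda\bar\mu$ entrywise.}
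Suppose there are. Draw a random plan with mean load $f$. Independently, for each hop $s$ with $\bar\mu(s)>0$, draw a path $\gamma_s$ from $\mu$ conditioned to have the endpoints $s$. Replacing each hop of the plan by its path gives a random fan.

If $z\in B$, the leg to $z$ is a single node and is contained in every other leg. Since $|B|\ge2$, omitting this leg from both copies of the fan reduces $\beta$ by a factor of at most $4$. Two of the remaining legs meet only if two of their constituent paths meet. By Corollary~\ref{cor:meet},
\[
\beta\le4\sum_{s,s'}f(s)f(s')\,\PP(\gamma_s\text{ meets }\gamma'_{s'})
\le4\lambda^2\,\frac{140\,b}{\ell}\le\frac1{(36\rho)^2}.
\]
This contradicts Lemma~\ref{lem:fan}.

\emph{Step 2: a metric on the terminals.}
By Step 1, the compact convex set $\mathcal F$ is disjoint from the closed convex set $\{f:f\le\lambda\bar\mu\text{ for some }\mu\in\mathcal M\}$. A strictly separating functional $w$ is nonnegative, because it is bounded above on the second set. After rescaling $w$,
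\[
\langle w,f\rangle>\lambda\quad\text{for all }f\in\mathcal F,\qquad
\langle w,\bar\mu\rangle<1\quad\text{for all }\mu\in\mathcal M.
\]
Give the hop $s$ length $w(s)$, and let $\operatorname{dist}$ be the shortest-path pseudometric on $U$. It has two properties.
\begin{enumerate}
\item[(i)] Every closed ball of radius $\lambda$ has fewer than $2m/3$ points. Otherwise shortest paths from its center would form a plan with $\langle w,f\rangle\le\lambda$.
\item[(ii)] Every linked pair in $U$ has $\operatorname{dist}(X,Y)<1$, because $\langle w,\bar\mu_{X,Y}\rangle<1$.
\end{enumerate}

\emph{Step 3: ball growing.}
Pick a point $z\in U$ not yet removed. Let $B_j$ be the set of remaining points within distance $j$ of $z$, and take the first integer $j\ge0$ with $|B_{j+1}|\le(1+\eta)|B_j|$. Then $(1+\eta)^j\le n$, so $j\le\lambda$. Declare $B_j$ a cluster, put $B_{j+1}\setminus B_j$ into $S$, and remove $B_{j+1}$. Repeat until no point remains.

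By construction $|S|\le\eta m$, and different clusters are at distance greater than $1$. By (i), each cluster has fewer than $2m/3$ points. Put clusters into $U_1$, largest first, until $|U_1|\ge m/3$ or none is left. Put the others into $U_2$. Both sets have at most $2m/3$ points, and by (ii) no linked pair runs between them.
\end{proof}

\paragraph{Covering by Low-Rank Blocks}
We now apply the separation recursively, as in the construction of hierarchical matrices \cite{BH}. Here the blocks depend on the conductances.

\begin{theorem}\label{thm:blocks}
Let the circuit have minor density at most $\rho$, and let $0<\varepsilon\le1$. Then $\cO\times\cI$ is covered by rectangles $X_a\times Y_a$ with
\[
\sum_a(|X_a|+|Y_a|)\le8n\log n,
\]
such that each block $A_{X_aY_a}$ is within $\varepsilon$, in operator norm, of a matrix of rank at most $C\rho^2\log^4n\,\log(n/\varepsilon)$.
\end{theorem}

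\begin{proof}
Take $b=\log(n/\varepsilon)$ and $\eta=1/(12\log n)$, so that $\lambda=24\log^2n$. Let $\ell=\lceil10^6\rho^2\lambda^2b\rceil$. Starting from $U=\cI\cup\cO$, apply Proposition~\ref{prop:sep} and record the rectangles
\[
(U_1\cap\cO)\times(U_2\cap\cI),\qquad(U_2\cap\cO)\times(U_1\cap\cI).
\]
Repeat on the two children $U_1\cup S$ and $U_2\cup S$, stopping at sets with fewer than two elements. An output--input pair in $U$ lies in a recorded rectangle or in a child. Hence every pair is eventually covered.

Each child has size at most $3|U|/4$, so there are at most $4\log n$ levels. The sizes of the two children add to at most $(1+\eta)|U|$, so the sets on one level have total size at most $n(1+\eta)^{4\log n}\le2n$. The two rectangles recorded at $U$ contribute at most $|U|$ to the sum. This gives the bound $8n\log n$.

A recorded block contains no linked pair. By the Cauchy--Binet formula, $\sigma_1^2\cdots\sigma_\ell^2$ is at most the sum of the squares of its $\ell\times\ell$ subdeterminants. Hence $\sigma_\ell^{2\ell}\le n^{2\ell}e^{-2b\ell}$, that is, $\sigma_\ell\le\varepsilon$. Truncating the singular value decomposition finishes the proof.
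\end{proof}

Let $\mathcal A(I,O,\rho)$ be the set of input--output matrices of \emph{all} circuits with $I$ inputs, $O$ outputs, and minor density at most $\rho$.

\begin{corollary}\label{cor:entropy}
For $0<\varepsilon\le1$, the set $\mathcal A(I,O,\rho)$ is covered by at most $\exp(H\log^2(n/\varepsilon))$ Frobenius balls of radius $\varepsilon$, where $H=C\rho^2n\log^5n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:blocks} with accuracy $\varepsilon/n$, and discard empty rectangles. The list of rectangles is a word of length at most $16n\log n$ in $n+1$ letters. There are at most $\exp(Cn\log^2n)$ such lists.

Since $\|A\|\le\sqrt n$, each truncated block is a product of two factors with entries bounded by $\sqrt n$. Their inner dimension is at most $n$ and at most $C\rho^2\log^4n\log(n/\varepsilon)$. Altogether the factors have at most $C\rho^2n\log^5n\log(n/\varepsilon)$ entries. Round them to multiples of $\varepsilon/(3n^3)$. Each then has at most $(n/\varepsilon)^C$ possible values, and each entry of a product changes by at most $\varepsilon/n$.

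Read each entry $(o,i)$ from the first rectangle that contains it. The resulting matrix is within $2\varepsilon/n$ of $A$ entrywise. Since $\sqrt{OI}\le n/2$, it is within $\varepsilon$ in Frobenius norm. Counting the lists and the rounded factors gives the result.
\end{proof}

\section{Coercivity Estimates}
\label{sec:coercivity}

A circuit with many sensitive directions can reach many distinguishable matrices, which Corollary~\ref{cor:entropy} forbids. To make this argument independent of the size of the circuit, we need a uniform bound on second derivatives.

\begin{lemma}\label{lem:smooth}
In every circuit, each entry of $\xi\mapsto A(ke^\xi)$ has gradient and Hessian of norm at most $1$. Consequently
\[
\|J(k)\|\le\frac n2,\qquad\|J(ke^\xi)-J(k)\|\le\frac n2\,\|\xi\|.
\]
\end{lemma}

\begin{proof}
Fix $\zeta\in\R^M$, and let primes denote derivatives in $s$ at $s=0$ along $ke^{s\zeta}$. The laws of $F$ form an exponential family with statistic $T=\sum_{e\in F}\zeta_e$. Let $E$ be the event that $\gamma_o$ ends at $i$. Then
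\[
A_{oi}'=\EE\big[(\mathbf 1_E-A_{oi})(T-\EE T)\big],\qquad
A_{oi}''=\EE\big[(\mathbf 1_E-A_{oi})(T-\EE T)^2\big].
\]
By (F1),
\[
\operatorname{Var}T=(\log\det L)''=\operatorname{tr}(L^{-1}L'')-\operatorname{tr}\big((L^{-1}L')^2\big)
\le\sum_e\zeta_e^2\,\PP(e\in F)\le\|\zeta\|^2.
\]
So $|A_{oi}'|\le\|\zeta\|$ and $|A_{oi}''|\le\|\zeta\|^2$, at every $k$. The bounds on $J$ follow because $A$ has $OI\le n^2/4$ entries.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $\Gamma\ge n$ and $H>0$. Suppose that for every $0<\varepsilon\le1$, the set $\{A(ke^\xi):\|\xi\|\le1\}$ is covered by at most $\exp(H\log^2(\Gamma/\varepsilon))$ balls of radius $\varepsilon$. Then $\sigma_j(J(k))\le\Gamma^2e^{-j/(9H)}$ for all $j$.
\end{lemma}

\begin{proof}
We may assume $\sigma:=\sigma_j(J(k))>0$. Put $\theta:=\sigma/\Gamma^2$, so that $\theta\le1/(2\Gamma)$ by Lemma~\ref{lem:smooth}. Consider the ball of radius $\sigma/n\le1$ in the span of the first $j$ right singular vectors. On this ball $\|J(ke^\xi)-J(k)\|\le\sigma/2$, and hence
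\[
\|A(ke^\xi)-A(ke^{\xi'})\|_F\ge\frac\sigma2\,\|\xi-\xi'\|.
\]
By comparison of volumes, the ball contains at least $\theta^{-j}$ points at mutual distance at least $\theta\sigma/n$. Their images are at mutual distance at least $\theta^3\Gamma^4/(2n)$. This exceeds $2\varepsilon$ for $\varepsilon:=\theta^3\Gamma\le1$, so the images lie in different balls of the cover. Therefore
\[
j\log(1/\theta)\le H\log^2(\Gamma/\varepsilon)=9H\log^2(1/\theta),
\]
which gives $\theta\le e^{-j/(9H)}$.
\end{proof}

\begin{theorem}[Decay of Coercivity]\label{thm:main}
Consider a circuit with $n\ge3$ terminals and minor density at most $\rho$. For all positive conductances $k$ and all $j\ge1$,
\[
\sigma_j(J(k))\le n^2\exp\Big(-\frac{j}{C\rho^2n\log^5n}\Big).
\]
In particular, for every training set of $p$ examples,
\begin{equation}\label{eq:cbound}
c(k)\le\frac{n^4\|V\|^2}{k_{\min}^2}\exp\Big(-\frac{pO}{C\rho^2n\log^5n}\Big).
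\end{equation}
\end{theorem}

\begin{proof}
Combine Corollary~\ref{cor:entropy} with Lemma~\ref{lem:packing} for $\Gamma=n$, and then use \eqref{eq:chain}.
\end{proof}

\paragraph{The Value of a Wire Crossing}
A circuit drawn in the plane with $g$ crossings becomes planar after at most $g$ edges are deleted. The next theorem shows that each deleted edge counts as no more than a few extra terminals. Here the size and the conductance range enter through the prefactor.

\begin{theorem}\label{thm:crossings}
Suppose that deleting $g$ edges from a circuit leaves a graph of minor density at most $\rho$. Put $n_g:=n+4g$ and $\kappa:=k_{\max}/k_{\min}$. Then for all $j\ge1$,
\[
\sigma_j(J(k))\le(\kappa Mn_g)^C\exp\Big(-\frac{j}{C\rho^2n_g\log^5n_g}\Big).
\]
\end{theorem}

\begin{proof}
Build an auxiliary circuit as follows. Delete the $g$ edges. For each deleted edge $\{u,v\}$ and each of its endpoints $u\notin\cI$, declare $u$ an output, and attach to $u$ a new input $[uv]$ by an edge of conductance $k_{uv}$. Every node is still joined to an input, and there are at most $n_g$ terminals. The minor density is still at most $\rho$, since the new leaves can only add vertices of degree at most $1$ to a minor.

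Let $\tilde A=[\tilde A_1\ \tilde A_2]$ be its input--output matrix, with the columns split into old and new inputs. Let $\hat A$ be the matrix of the original circuit with the enlarged set of outputs, so that $A$ consists of some rows of $\hat A$. Stopping at $[uv]$ corresponds to traversing the deleted edge from $u$ to $v$. The Markov property at the first such traversal gives
\[
\hat A=\tilde A_1+\tilde A_2(E_1+E_2\hat A).
\]
Here $E_1$ and $E_2$ are the $0$--$1$ matrices that send $[uv]$ to $v$ when $v$ is an input or an output, respectively. Subtracting these identities for two conductance vectors, the second marked by a star, yields
\begin{equation}\label{eq:resolvent}
\hat A-\hat A^*=(\mathrm{Id}-\tilde A_2E_2)^{-1}(\tilde A-\tilde A^*)
\begin{bmatrix}\mathrm{Id}\\E_1+E_2\hat A^*\end{bmatrix}.
\end{equation}

The last factor is a stochastic matrix. The first is $\sum_{q\ge0}(\tilde A_2E_2)^q$, and its row sums are at most $1$ plus the expected length of the random walk. From a node $u$, that length is $\sum_v(L^{-1})_{uv}L_{vv}$. The diagonal entries of $L^{-1}$ are effective resistances to $\cI$, so all entries of $L^{-1}$ are at most $M/k_{\min}$. The expected length is therefore at most $2M^2\kappa$.

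For the conductances $ke^\xi$ with $\|\xi\|\le1$, the ratio $\kappa$ grows by at most $e^2$. On this set, \eqref{eq:resolvent} gives $\|A-A^*\|_F\le\Lambda\|\tilde A-\tilde A^*\|_F$ with $\Lambda=(\kappa Mn_g)^C$. Apply Corollary~\ref{cor:entropy} to the auxiliary circuits with radius $\varepsilon/(2\Lambda)$. This verifies the hypothesis of Lemma~\ref{lem:packing} with $\Gamma=2\Lambda n_g$ and $H=C\rho^2n_g\log^5n_g$.
\end{proof}

\section{Recovery of Coercivity and Sharpness}
\label{sec:converse}

We now show that a large minor suffices for good coercivity, provided the terminals and conductances may be chosen. With $m$ inputs and $m$ outputs, the range of $J$ lies in the space of matrices with zero row sums, which has dimension $m(m-1)$. So $\sigma_{m(m-1)}(J)$ is the sensitivity in the worst admissible direction.

\begin{theorem}[Coercivity from a Crossbar Minor]\label{thm:converse}
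Let $\cG$ be a connected graph with $M$ edges and a $K_{m,m}$ minor, where $m\ge2$, and put $K:=108M^4$. Then there are $m$ inputs, $m$ outputs, and conductances $k^0\in[1/K,K]^M$ such that
\[
\sigma_{m(m-1)}(J(k^0))\ge\frac1{2m}.
\]
Suppose further that the columns of $V$ are orthonormal and have mean zero. Then $c(k^0)\ge(2mK)^{-2}$. For every target $W$ with $\|r(k^0)\|_F<(64m^3K^2)^{-1}$, the EP trajectory from $k^0$ converges to a solution, and
\[
\|r(k(t))\|_F\le e^{-t/(8mK)^2}\,\|r(k^0)\|_F.
\]
\end{theorem}

\begin{proof}
Since $\cG$ is connected, we may enlarge the $2m$ sets that represent the minor until they partition $\mathcal V$. Choose a spanning tree and a terminal in each set, with the inputs on one side of $K_{m,m}$ and the outputs on the other. For each output--input pair, choose one edge between the two sets and call it a \emph{link}. Give conductance $K$ to the tree edges, $1$ to the links, and $1/K$ to the remaining edges, which we call \emph{weak}.

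Multiply the links by $e^\xi$, where $\xi\in\R^{m\times m}$ and $\|\xi\|_F\le1$. By (F1), $\PP(e\in F)=k_eR_e$, where $R_e=d_e^\top L^{-1}d_e$ is the effective resistance across $e$ with the inputs identified. The ends of a weak edge are joined by a path of tree edges and links, so it has $R_e\le3M$. Removing a tree edge from its tree leaves a part with no input, and the edges leaving this part have total conductance at most $K+3M$. So a tree edge has $R_e\ge1/(K+3M)$.

It follows that, outside an event of probability at most $q:=3M^2/K$, the forest contains every tree edge and no weak edge. Conditioned on this, its links form the random forest of the crossbar with conductances $e^\xi$. Thus each entry of $A$ is within $q$ of
\[
A^\times_{oi}(\xi):=\frac{e^{\xi_{oi}}}{\sum_{i'}e^{\xi_{oi'}}}.
\]
By Lemma~\ref{lem:smooth}, each entry of $A-A^\times$ has Hessian of norm at most $2$. Taylor's formula with step $\sqrt q$ shows that its gradient at $\xi=0$ has norm at most $3\sqrt q$. Since $m^2\le M$, the two derivatives differ in norm by at most $3m\sqrt q\le1/(2m)$. The derivative of $A^\times$ at $0$ is $1/m$ times the orthogonal projection onto the matrices with zero row sums. This proves the first claim.

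For $V$ as stated, $\tilde rV^\top$ has zero row sums and the same norm as $\tilde r$. So \eqref{eq:chain} gives $c(k)\ge\sigma_{m(m-1)}(J(k))^2/k_{\max}^2$, and the bound on $c(k^0)$ follows.

On the set $\|\log k-\log k^0\|\le1/(4m^2)$, the conductances lie in $[1/(2K),2K]$, and Lemma~\ref{lem:smooth} gives $\sigma_{m(m-1)}(J(k))\ge1/(4m)$. Hence $c(k)\ge\nu:=(8mK)^{-2}$ there. While the EP trajectory stays in this set and $r\ne0$,
\[
\frac{d}{dt}\|r\|_F=-\frac{\|\dot k\|^2}{\|r\|_F}\le-\sqrt\nu\,\|\dot k\|\le-\nu\|r\|_F.
\]
The length of the path $\log k(t)$ is therefore at most $2K\nu^{-1/2}\|r(k^0)\|_F<1/(4m^2)$. As in the bootstrap argument of \cite{MLM}, the trajectory never leaves the set, and it converges at the stated rate.
\end{proof}

\begin{corollary}[Trainability and Clique Minors]\label{cor:hadwiger}
Let $\cG$ be a connected graph whose largest clique minor is $K_h$, with $h\ge4$, and fix $a\ge2$. Let $m_a(\cG)$ be the largest $m\ge2$ for which some choice of $m$ inputs, $m$ outputs, and positive conductances has $\sigma_{m(m-1)}(J)\ge m^{-a}$. Then
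\[
\lfloor h/2\rfloor\le m_a(\cG)\le C_a\,h^2\log^7h,
\]
where $C_a$ depends only on $a$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:converse}. For the upper bound, Theorem~\ref{thm:main} with $n=2m$ and $j=m(m-1)$ gives $m\le C_a\rho^2\log^6m$, and hence $m\le C_a\rho^2\log^6(2\rho)$. Finally, we may take $\rho\le Ch\sqrt{\log h}$.
\end{proof}

\begin{remark}
Draw $m$ horizontal and $m$ vertical wires, and join the two wires beside each crossing by a resistor. This graph has $O(m^2)$ edges, $g=m^2$ crossings, and a $K_{m,m}$ minor. By Theorem~\ref{thm:converse}, it has $m(m-1)\ge g/2$ directions of inverse-polynomial sensitivity at polynomial conductance range. So the dependence on $g$ in Theorem~\ref{thm:crossings} is optimal up to logarithms.
\end{remark}

\paragraph{Sharpness of the Exponent}
Planar circuits attain the decay in Theorem~\ref{thm:main}, apart from the logarithms.

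\begin{proposition}\label{prop:sharp}
For all integers $m,q\ge1$, there is a planar circuit with $n=5mq$ terminals such that $\sigma_j(J)\ge e^{-Cj/n}$ for $j=qm^2$.
\end{proposition}

\begin{proof}
It suffices to treat $q=1$ and then take $q$ disjoint copies. Use the nodes $(t,x)$ with $0\le t\le m$ and $1\le x\le2m+t$. Join $(t-1,x)$ to $(t,x)$ and to $(t,x+1)$ by edges of conductance $K^t$. This is a piece of the square lattice. Layer $0$ holds the $2m$ outputs and layer $m$ the $3m$ inputs. For $1\le t\le m$ and $m<x\le2m$, multiply the conductance between $(t-1,x)$ and $(t,x+1)$ by $e^{\xi_{t,x}}$.

As $K\to\infty$, the matrix $A$ converges for each $\xi$ to the hitting matrix $A^\infty(\xi)$ of the walk that always moves to the next layer. By the uniform Hessian bound of Lemma~\ref{lem:smooth}, the derivatives at $\xi=0$ converge too. So it is enough to show that $\dot A:=\nabla A^\infty(0)\,\xi$ satisfies $\|\dot A\|_F\ge C^{-m}\|\xi\|$.

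At $\xi=0$ each step increases $x$ with probability $1/2$, and the derivative of this probability is $\xi_{t,x}/4$. Splitting the walk at the perturbed step gives, for complex $u$ and $v$,
\begin{align*}
\sum_{o,i}\dot A_{oi}u^ov^i
&=\frac14\sum_{t,x}\xi_{t,x}\,u^x\Big(\frac{1+u^{-1}}2\Big)^{t-1}v^x(v-1)\Big(\frac{1+v}2\Big)^{m-t}\\
&=2^{-m-1}(v-1)(1+v)^{m-1}\sum_{t,x}\xi_{t,x}z^xw^{t-1},
\end{align*}
where $z=uv$ and $w=(1+u^{-1})/(1+v)$. By Parseval's identity, there is a point with $|z|=1/4$ and $|w|=1/2$ at which the last sum has modulus at least $32^{-m}\|\xi\|$. It corresponds to $v=(w-1)/(z^{-1}-w)$ and $u=z/v$. These satisfy $1/9\le|v|\le3/7$ and $|u|\le9/4$. At this point the right-hand side has modulus at least $C^{-m}\|\xi\|$, and the left-hand side has modulus at most $C^m\|\dot A\|_F$.
\end{proof}

\section{Consequences for Training}
\label{sec:dynamics}

\paragraph{Local Rates of EP, CL, and AL}
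Coercivity gives a lower bound on the local rate of convergence \cite{MLM}. It also gives an upper bound, so Theorem~\ref{thm:main} limits the dynamics themselves.

\begin{theorem}\label{thm:rates}
Let a circuit have minor density at most $\rho$, and let $k^*>0$ satisfy $r(k^*)=0$ and $c(k^*)>0$. Consider one of the rules \eqref{eq:rules}, and set $\alpha=0,1,2$ for EP, CL, and AL, respectively. Suppose there are $K,\nu>0$ such that every trajectory starting sufficiently near $k^*$ satisfies
\[
\|r(k(t))\|_F\le Ke^{-\nu t}\|r(k(0))\|_F\qquad\text{for all }t\ge0.
\]
Then
\[
\nu\le\frac{n^4\,\|D(k^*)\|^\alpha\,\|V\|^2}{(k^*_{\min})^2}\exp\Big(-\frac{pO}{C\rho^2n\log^5n}\Big).
\]
\end{theorem}

\begin{proof}
Since $r(k^*)=0$, the linearization of the rule at $k^*$ is $\dot\zeta=-B\zeta$ with $B=(\nabla r)^\top D^\alpha\nabla r$. This matrix is positive semidefinite, has rank $pO$, and satisfies $B\preceq\|D\|^\alpha(\nabla r)^\top\nabla r$. Its smallest positive eigenvalue $\nu_0$ is therefore at most $\|D\|^\alpha c(k^*)$.

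Let $\zeta$ be a corresponding eigenvector, so that $(\nabla r)\zeta\ne0$. Start from $k^*+s\zeta$ and let $s\to0$ with $t$ fixed. By differentiable dependence on the initial condition, $\|r(k(t))\|_F/\|r(k(0))\|_F\to e^{-\nu_0t}$. Hence $e^{-\nu_0t}\le Ke^{-\nu t}$ for all $t$, which forces $\nu\le\nu_0$. Now apply \eqref{eq:cbound}.
\end{proof}

\begin{remark}
This slowdown occurs even when coercivity never fails. For a critical, well-connected planar network with its terminals on the outer face, the map from conductances to the Dirichlet-to-Neumann matrix $\Lambda$ is a diffeomorphism onto an open set of symmetric matrices with zero row sums \cite{CIM}. Since $A=-\Lambda_{\cO\cO}^{-1}\Lambda_{\cO\cI}$, the range of $J(k)$ then contains every matrix with zero row sums. So $c(k)>0$ at every $k$ whenever the examples and the constant vector are linearly independent. Theorem~\ref{thm:rates} applies at every solution. Unlike the degeneracy of the kite, the slowdown cannot be removed by shifting the target.
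\end{remark}

\paragraph{A Limit for Every Training Rule}
One might hope to overcome a small rate with a better rule or a longer training time. For typical targets this is impossible.

\begin{theorem}\label{thm:random}
Fix $V\in\R^{I\times p}$ with $\|V\|\le1$, a matrix $W_0\in\R^{O\times p}$, and $0<\delta\le1$. Let $W=W_0+\delta Z$, where $Z$ has independent standard Gaussian entries. With probability at least $1-e^{-n}$, every $A\in\mathcal A(I,O,\rho)$ satisfies
\[
\|AV-W\|_F\ge\delta\Big(\sqrt{pO}-C\rho\sqrt n\,\log^{5/2}n\,\log(n/\delta)\Big).
\]
\end{theorem}

\begin{proof}
Take the cover of Corollary~\ref{cor:entropy} with radius $\delta$. For a fixed center $A'$, the function $f(Z)=\|\delta^{-1}(A'V-W_0)-Z\|_F$ is $1$-Lipschitz, and $\EE f^2\ge pO$. For such a function, the Gaussian Poincar\'e and concentration inequalities \cite{BLM} give $\operatorname{Var}f\le1$ and $\PP(f\le\EE f-s)\le e^{-s^2/2}$. In particular $\EE f\ge\sqrt{pO}-1$. Choose $s^2=2H\log^2(n/\delta)+2n$ and take a union bound over the centers. Replacing $A$ by a center within distance $\delta$ changes $\|AV-W\|_F$ by at most $\delta$.
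\end{proof}

To interpret this, take $I=O=m$ and $\delta=m^{-a}$ with $a$ fixed, and let $m\to\infty$ with $p\gg\rho^2\log^7m$. Predicting $W_0$ leaves a residual of about $\delta\sqrt{pm}$. No circuit of minor density at most $\rho$ improves on this by more than a vanishing fraction, even if its graph is chosen after seeing the targets. Now let $p<m$, let the examples be orthonormal with mean zero, and take $W_0=A(k^0)V$ for the two-layer lattice of Section~\ref{sec:primer}, with $k^0$ from Theorem~\ref{thm:converse}. If $a$ is a sufficiently large constant, then with high probability EP on that lattice learns these same targets at an inverse-polynomial rate.

\paragraph{Scope}
The constants in our upper bounds are large, so the results describe scaling and give no useful numbers for small circuits. Linearity is used throughout: in a nonlinear circuit each example has its own linearization, and our argument does not apply. Finally, disjoint crossbars show that minor density $\rho$ allows order $\rho n$ directions of inverse-polynomial sensitivity when $\rho$ is large and $n\ge2\rho$, while Theorem~\ref{thm:main} allows $\rho^2n$ up to logarithms. We do not know which power of $\rho$ is correct.

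\section*{Data availability}
This work is theoretical and involves no data or numerical experiments.

\end{document}
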